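# A Quasi-Polynomial Approximation Scheme for Directed Feedback Vertex Set in the Plane and the Projective Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a digraph with $n$ vertices and nonnegative vertex weights, the *Directed Feedback Vertex Set* problem (DFVS) calls for a minimum-weight set of vertices meeting every directed cycle. The problem is NP-hard on planar digraphs, for which the best approximation ratio known to us is 2.4. We give a deterministic algorithm that, for any $\varepsilon>0$ and any digraph embeddable in the plane or in the projective plane, finds a solution within a factor $1+\varepsilon$ of the optimum in time $2^{(\log n/\varepsilon)^{O(1)}}$. Hence planar DFVS is not APX-hard, unless NP has quasi-polynomial algorithms. The algorithm branches on separators made of a few directed paths. The main step shows that, when an optimal solution meets a strongly connected subgraph containing such a separator in few vertices, a short description is enough to make the two sides independent. The same guarantee follows for feedback arc sets in the projective plane.

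## 1 Introduction

Given a digraph $G=(V,A)$ with $n$ vertices and weights $w_v\ge 0$, a *feedback vertex set* is a set $F\subseteq V$ such that $G-F$ is acyclic. We address the following problem.

**DFVS:** *Find a feedback vertex set $F$ minimizing $w(F):=\sum_{v\in F}w_v$.*

Infinite weights are allowed, provided a solution of finite weight exists. The *Feedback Arc Set* problem (FAS), in which arcs are removed, reduces to DFVS by subdividing the arcs.

Both problems have a natural formulation with one inequality for each directed cycle. For planar FAS this formulation is exact, by the theorem of Lucchesi and Younger (1978). Exactness is lost in the projective plane, which contains the basic Möbius ladders of Grötschel, Jünger and Reinelt (1985). Caprara and Fischetti (1996) derived the corresponding inequalities as $\{0,\frac12\}$-Chvátal-Gomory cuts, and proposed such cuts as a general way to approximate the integer hull.

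For DFVS, even the whole family of these cuts leaves a constant gap in the plane. Consider the complete digraph on four vertices with unit weights. Its cycle relaxation is the edge relaxation of vertex cover in $K_4$, whose Chvátal closure is given by the odd cycle inequalities (Gerards and Schrijver, 1986). This closure contains a point of value $8/3$, whereas the optimum is 3. We are thus led to ask whether the optimum can be approached arbitrarily well by other means.

For general digraphs the best known ratio is $O(\log n\log\log n)$; see Seymour (1995) and Even, Naor, Schieber and Sudan (1998). A recent preprint (OpenAI, 2026) shows that every constant ratio is NP-hard to achieve. Planar DFVS is NP-hard even when all indegrees and outdegrees are at most two (Bai, Cao and Xiao, 2026). Goemans and Williamson (1998) gave a constant ratio for planar digraphs, and Berman and Yaroslavtsev (2012) obtained 2.4. Sun (2023) gave a constant ratio for every fixed genus. Exact parameterized algorithms for the planar case are due to Bonamy et al. (2018) and to Lokshtanov, Saurabh and Xue (2026). The weighted *undirected* problem has a polynomial-time approximation scheme on every fixed surface (Cohen-Addad et al., 2016). To our knowledge, no approximation scheme running in polynomial or quasi-polynomial time was known for planar DFVS, even with unit weights.

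Our main result is the following.

**Theorem 1** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and a vertex-weighted digraph embeddable in the plane or in the projective plane, finds a feedback vertex set of weight at most $1+\varepsilon$ times the optimum. Its running time is $2^{O(\varepsilon^{-6}\log^{21}n)}$ times a polynomial in the input size.*

No attempt has been made to optimize the exponents.

The algorithm cuts the digraph along a few directed paths, guesses which of their vertices are deleted, and solves the two sides separately. In an undirected problem it would be enough to guess, in addition, how the remaining subpaths are connected. Here a directed cycle can run from one subpath to another on one side and return on the other side. To exclude such cycles, the two sides must apparently agree on how the subpaths interleave in a topological order, and there are exponentially many interleavings.

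We show that polylogarithmically many bits suffice. An interval of the order causes trouble only if it contains a closed curve crossing the separator. The curves crossing a given subpath are nested. A path returning from the end of the subpath to its start must cross them against the order, and so must pass through a deleted vertex between any two consecutive curves. If the return path has few deleted vertices, then few intervals cause trouble.

Several ingredients are adapted from earlier work. Separators made of tree paths go back to Lipton and Tarjan (1979), and were used in planar digraphs by Thorup (2004). We use the tree-cotree decomposition of Eppstein (2003), the ball growing of Leighton and Rao (1999), and multiplicative updates in the style of Garg and Könemann (2007). Recursive guessing along separators underlies the schemes of Arora et al. (1998) and of Adamaszek and Wiese (2013). Bonamy et al. (2018) use planarity to compress reachability across a separator with few vertices; our separators can have linearly many vertices.

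The paper is organized as follows. Section 2 gives the notation and defines the subproblems. Section 3 constructs a short list of separators, one of which meets an optimal solution in few vertices. Section 4 bounds the information shared by the two sides of a separator. Section 5 describes the algorithm, proves Theorem 1 and gives two consequences. Section 6 draws some conclusions.

## 2 Notation and basic definitions

We write *dipath* and *dicycle* for a directed path and a directed cycle. For a digraph $H$ and a vertex set $Y$, let $H[Y]$ be the subgraph induced by $Y\cap V(H)$. The *components* of a digraph are those of its underlying undirected graph. An *arborescence* is a tree directed away from its root. The *root path* of a vertex is the dipath from the root to that vertex. A *preorder* is a reflexive and transitive relation.

We regard a planar digraph as embedded in the sphere, and fix an embedding of $G$; one can be found in polynomial time (Mohar, 1999). On the sphere every simple closed curve separates. In the projective plane a simple closed curve either separates or is one-sided, and any two one-sided curves meet. On both surfaces, therefore,

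$$\text{among pairwise disjoint simple closed curves, at most one is nonseparating.}\tag{1}$$

We assume that $G$ has no parallel arcs, and no loops, since a vertex with a loop is in every solution. We also assume $n\ge12$ and $\varepsilon\ge1/n$, as otherwise enumeration meets the time bound.

The weights can be taken to be positive integers not exceeding $6n^3$. Indeed, a solution of weight zero is easy to detect. Otherwise, try all values for the largest weight $M$ in an optimal solution, and replace $w_v$ by
$$1+\left\lfloor \frac{n}{\varepsilon M}\min\{w_v,5nM\}\right\rfloor .$$
Let OPT be the original optimum, so that $M\le{\rm OPT}\le nM$. A $(1+\varepsilon)$-approximate solution for the new weights has truncated weight at most $(1+\varepsilon)({\rm OPT}+\varepsilon M)\le(1+\varepsilon)^2{\rm OPT}<5nM$. Hence it contains no vertex whose weight was truncated, and it remains to divide $\varepsilon$ by 3 at the outset.

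We use the parameters
$$h:=\lceil\log_{4/3}n\rceil,\qquad \delta:=\varepsilon/h,\qquad \lambda:=\lceil 32\ln(n+1)/\delta\rceil,\qquad m:=2\lambda h,$$
$$c:=2(m+12)(m+4)+16,\qquad q:=(m+4h)(1+hc).$$

A *subproblem* is a quadruple $I=(H,T,D,\preceq)$, where:

- $H$ is a subgraph of $G$;
- $T$ is a possibly empty arborescence in $H$, whose vertex set is denoted by $Z$;
- $D\subseteq Z$ is a set of vertices already deleted;
- $\preceq$ is a binary relation on $Z\setminus D$.

The vertices of $U:=V(H)\setminus Z$ are called *free*. A *solution* of $I$ is a set $F\subseteq U$ such that $H-D-F$ is acyclic, and $u\preceq v$ holds whenever $u,v\in Z\setminus D$ and $H-D-F$ has a dipath from $u$ to $v$. Whether a given set is a solution can be checked in polynomial time. The original problem is $(G,\emptyset,\emptyset,\emptyset)$.

## 3 Splitting a subproblem

Throughout this section, $I=(H,T,D,\preceq)$ is a subproblem with $|U|\ge12$.

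### 3.1 Removing distant vertices

Given a partition of $U$ into sets $X,U_0,U_1,\dots,U_p$, where $X$ and $U_0$ may be empty, define
$$I_0:=(H[Z\cup U_0],T,D,\preceq),\qquad I_j:=(H[U_j],\emptyset,\emptyset,\emptyset)\quad(j\ge1).$$
We call $I_j$ *large* if $|U_j|>|U|/2$. At most one subproblem is large.

Let positive lengths $x_v$ be assigned to the free vertices, and length zero to those of $Z$. The length of a dipath is the sum of the lengths of its vertices, ends included. Let $\Phi:=\sum_{v\in U}w_vx_v$.

**Lemma 1** *For any $R>0$ one can find, in polynomial time, a partition as above with $U_0=\emptyset$ if $Z=\emptyset$, such that:*

(a) *$w(X)\le 2\Phi\ln(n+1)/R$;*

(b) *the union of $X$ and of arbitrary solutions of $I_0,\dots,I_p$ is a solution of $I$;*

(c) *if $I_j$ is large, its digraph has a spanning arborescence $\bar T$, containing $T$ and having the same root when $j=0$, whose root paths have length at most $2R$. Moreover, each of its vertices has a* return path *in this digraph of length at most $2R$, leading to $Z$ if $j=0$ and to the root of $\bar T$ if $j\ge1$.*

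**Proof.** If $Z\neq\emptyset$, contract it into a vertex $z$ of length and weight zero. We maintain a set $W$, initially containing all vertices of the resulting digraph. Let $d$ denote distance in the subgraph induced by $W$.

Suppose $d(u,v)>2R$ for some $u,v\in W$. The sets $\{a:d(u,a)\le R\}$ and $\{a:d(a,v)\le R\}$ are disjoint, so one of them has at most $|U|/2$ free vertices. Assume it is the first; the other case is obtained by reversing the arcs. For $0\le\rho<R$ let
$$Y_\rho:=\{a\in W:d(u,a)\le\rho\},\qquad X_\rho:=\{a\in W:d(u,a)-x_a\le\rho<d(u,a)\}.$$
Then $u\in Y_\rho\cup X_\rho$, $z\notin X_\rho$, and no arc goes from $Y_\rho$ to $W\setminus(Y_\rho\cup X_\rho)$.

The function $f(\rho):=\Phi/n+\int_0^\rho w(X_s)\,ds$ satisfies $f(R)\le(n+1)f(0)$. Hence some $\rho$ has
$$w(X_\rho)\le\frac{\ln(n+1)}{R}f(\rho)\le\frac{\ln(n+1)}{R}\Big(\frac{\Phi}{n}+\sum_{a\in Y_\rho\cup X_\rho}w_ax_a\Big).$$
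There are $O(n)$ distinct pairs $(Y_\rho,X_\rho)$, so we can find one for which the outer inequality holds. We add $X_\rho$ to $X$, declare $Y_\rho$ a class, remove both sets from $W$, and repeat. When no such pair $u,v$ is left, $W$ is the last class.

Let $U_0$ consist of the free vertices in the class of $z$, and let the other nonempty classes be $U_1,\dots,U_p$. There are at most $n$ iterations, and they remove disjoint sets. This gives (a).

Every dicycle of the contracted digraph that avoids $X$ lies in one class. Thus a dicycle of $H-X$ avoiding $Z$ lies in a single $U_j$. A dicycle of $H-X$ meeting $Z$, or a dipath of $H-X$ with both ends in $Z$, lies in $Z\cup U_0$. This gives (b).

Only the last class can be large, and all its distances are at most $2R$. Take a shortest-path arborescence in it, rooted at $z$ if it contains $z$ and at any vertex otherwise. Replacing $z$ by $T$ gives (c). $\square$

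### 3.2 Separators made of four dipaths

**Lemma 2** *Let $H'$ be a subgraph of $G$ with a spanning arborescence $\bar T$, and let $U'\subseteq V(H')$ with $|U'|\ge7$. In polynomial time one can find a union $S$ of at most four root paths of $\bar T$, subgraphs $H_1,H_2$, and at most eight* special *vertices of $S$, including its root, leaves and branch vertices, such that:*

(a) *$H_1\cup H_2=H'$ and $H_1\cap H_2=S$, and each $H_i$ contains the root paths of its vertices;*

(b) *each $H_i-V(S)$ has at most $2|U'|/3+1$ vertices of $U'$;*

(c) *if $K$ is a dipath of $S$ without special vertices, an arc of $H_1$ not in $S$ and an arc of $H_2$ not in $S$ never meet $K$ on the same side.*

The two sides of $K$ are taken in a thin band along $K$, extended by the arc of $S$ entering $K$ and the arc of $S$ leaving it.

**Proof.** Add auxiliary edges, allowing loops and parallel edges, until every face of the embedding of $H'$ is a disc with at most three sides. The duals of the edges outside $\bar T$ contain a spanning tree $T^*$ of the dual graph. By Euler's formula, at most one edge $e'$ is neither in $\bar T$ nor dual to an edge of $T^*$.

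Assign each vertex of $U'$ to an incident face. Then $T^*$ has maximum degree at most three, and each of its nodes has load at most three. Take a node whose removal leaves components of load at most $|U'|/2$. The heaviest of these has load at least $(|U'|-3)/3$. Let $e$ be the edge whose dual joins the chosen node to this component. Removing that dual edge splits $T^*$ into two parts of load at most $2|U'|/3+1$. Color the faces 1 and 2 accordingly.

Let $J$ be the set of edges with different colors on their two sides. Every vertex has even degree in $J$, and the only edges of $J$ outside $\bar T$ are $e$ and possibly $e'$. Hence $J$ is contained in the union of the fundamental cycles of $e$ and $e'$. Let $S$ be the union of the root paths of the ends of $e$ and $e'$. Declare special these ends, the root, and the at most three branch vertices of $S$.

A vertex outside $S$ meets no edge of $J$, so all its faces have the same color; give it that color. Give each arc of $H'$ outside $S$ the color of an incident face. Let $H_i$ consist of $S$ and of the vertices and arcs of color $i$. All arcs at a vertex of color $i$ have color $i$. Tracing a root path backwards until it reaches $S$ gives (a), and the bound on the loads gives (b).

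Finally, the only edges of $J$ meeting the dipath $K$ in (c) are arcs of $S$. Thus the faces along one side of $K$ all have the same color, which gives (c). $\square$

### 3.3 A short list of plans

A *plan* for $I$ is obtained by applying Lemma 1 and then, if some $I_j$ is large, applying Lemma 2 to its digraph, with $U':=U_j$. The *trace* $P$ of the plan is the set of free vertices on $S$ and on the return paths from the leaves of $S$. If no subproblem is large, $P:=\emptyset$. The trace lies on at most eight dipaths of length at most $2R$, so
$$x(P)\le16R.\tag{2}$$

We need a plan whose trace contains few vertices of an unknown solution. One can be obtained by varying the lengths.

**Theorem 2** *For any integer $B$ with $1\le B\le w(U)$, one can construct in polynomial time a list of plans, each with $w(X)\le\delta B$, having the following property. For every $F\subseteq U$ with $w(F)\le B$, the trace $P$ of some plan in the list satisfies $|F\cap P|\le2\lambda$.*

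**Proof.** Start with $x_v=1$ for all $v\in U$, and perform $N:=B\lceil\ln w(U)\rceil$ rounds. In round $t$, construct a plan for the current lengths with $R:=\lambda\Phi/(16B)$, and let $P_t$ be its trace. Then multiply $x_v$ by $1+1/w_v$ for each $v\in P_t$. As the weights are polynomially bounded, this takes polynomial time.

By Lemma 1(a), each plan has $w(X)\le32B\ln(n+1)/\lambda\le\delta B$. By (2), round $t$ increases $\Phi$ by $x(P_t)\le\lambda\Phi/B$. So, at the end,
$$B\ln\Phi\le B\ln w(U)+N\lambda\le N(\lambda+1).$$
We have $(1+1/w_v)^{w_v}\ge2$ and $1\le x_v\le\Phi$. Hence the final lengths satisfy
$$\ln2\sum_{t=1}^N|F\cap P_t|\le\sum_{v\in F}w_v\ln x_v\le B\ln\Phi\le N(\lambda+1).$$
Some $t$ therefore has $|F\cap P_t|\le(\lambda+1)/\ln2\le2\lambda$. $\square$

## 4 The information shared by the two sides

Fix an optimal feedback vertex set $F^*$ of $G$ and a topological order $\pi$ of $G-F^*$. These are used only in the analysis. An *interval* is a nonempty set of vertices of $V\setminus F^*$ that are consecutive in $\pi$.

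Let $S,H_1,H_2$ be as in Lemma 2. The components obtained from $S$ by deleting the special vertices and the vertices of $F^*$ are dipaths, which we call *segments*. Since $\pi$ increases along a segment, an interval meets a segment in a subpath, if at all.

Let $L$ be an interval that either is a single vertex or contains no special vertex. The components of $S[L]$ are then dipaths, called the *pieces* of $L$. Define a bipartite multigraph $\Gamma(L)$ as follows. It has a node for each component of $H_1[L]$ and a node for each component of $H_2[L]$. For each piece it has an edge, joining the two components that contain the piece. We call $L$ *good* if $\Gamma(L)$ is a forest. An interval with one vertex is always good.

### 4.1 Few intervals suffice

**Theorem 3** *Suppose $V(S)$ is contained in a strongly connected subgraph $\Sigma$ of $G$ having at most $m$ vertices of $F^*$. Then every partition of $V\setminus F^*$ into intervals can be refined into a partition into good intervals, increasing the number of intervals by at most $c$.*

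**Proof.** We first show that there are at most $(m+12)(m+4)$ pairwise disjoint intervals $L$ that have no special vertex and are not good.

Let $L$ be such an interval, and let the piece $p$ be an edge of a cycle of $\Gamma(L)$. The piece $p$ meets just two of the components that are nodes of $\Gamma(L)$. Follow the rest of the cycle, using in each of these two components a shortest undirected path from $p$ to the adjacent piece of the cycle. We obtain an undirected walk in $H'[L]$ that leaves $p$ by an arc of $H_1$, returns to $p$ by an arc of $H_2$, and has no inner vertex on $p$. Neither of these two arcs is in $S$, because $p$ is a component of $S[L]$.

Shorten the inner part of the walk to a path, and close it by a subpath of $p$. This gives a simple closed curve $\Lambda$ in $G[L]$. Let $K$ be the segment containing $p$. Since $K\cap L=p$, the curve meets $K$ in a single subpath. By Lemma 2(c), it leaves this subpath on opposite sides of $K$. We assign $L$ to $K$.

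Now consider pairwise disjoint intervals assigned to the same segment $K$. Their curves are disjoint. By (1), after discarding at most one interval we may assume that all the curves separate the surface. Denote them by $\Lambda_1,\dots,\Lambda_t$ in the order of their intervals, which is also the order in which $K$ meets them.

Let $1<j<t$. The parts of $K$ before and after $\Lambda_j$ are nonempty, and they lie on different sides of $\Lambda_j$. Each other curve meets one of these parts and is disjoint from $\Lambda_j$. Thus $\Lambda_j$ separates the first vertex of $K$, together with all $\Lambda_i$ with $i<j$, from the last vertex of $K$, together with all $\Lambda_i$ with $i>j$.

Let $Q$ be a dipath in $\Sigma$ from the last vertex of $K$ to the first. It meets each $\Lambda_j$ with $1<j<t$; let $v_j$ be its first vertex on $\Lambda_j$. By the separation just shown, $Q$ visits $v_{t-1},v_{t-2},\dots,v_2$ in this order. These vertices are decreasing in $\pi$, whereas $\pi$ increases along every arc of $G-F^*$. So $Q$ has a vertex of $F^*$ between any two consecutive ones, and $t-3\le m$. Counting the discarded interval, at most $m+4$ intervals are assigned to $K$.

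The arborescence $S$ can be partitioned into at most four dipaths. Deleting at most $m+8$ vertices leaves at most $m+12$ segments. This proves the bound stated at the start.

To construct the refinement, first make each special vertex outside $F^*$ an interval by itself. This adds at most 16 intervals. Then split each remaining interval by repeatedly cutting off its longest good initial interval. Suppose these steps add $s$ intervals. Each of the $s$ intervals cut off, extended by the next vertex, is not good. Taking alternate ones gives at least $s/2$ disjoint intervals of the kind counted above. Hence $s\le2(m+12)(m+4)$. $\square$

### 4.2 Combining solutions

Fix a partition of $V\setminus F^*$ into good intervals. For $i=1,2$ define a preorder $\le_i$ on $V(H_i)\setminus F^*$ as follows: $u\le_i v$ if the interval of $u$ precedes that of $v$, or if $u$ and $v$ lie in the same component of $H_i[L]$ for some interval $L$ of the partition.

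**Theorem 4** *For $i=1,2$, let $G_i$ be an acyclic induced subgraph of $H_i$ with $V(G_i)\cap V(S)=V(S)\setminus F^*$. Suppose that $u\le_i v$ whenever $u,v\in V(S)$ and $G_i$ has a dipath from $u$ to $v$. Then $G_1\cup G_2$ is acyclic.*

Notice that, outside $S$, the digraphs $G_i$ need not be related to $F^*$.

**Proof.** Suppose not. Among all closed directed walks of positive length in $G_1\cup G_2$, take one that is a concatenation of the fewest walks $M_1,\dots,M_k$, each contained in $G_1$ or in $G_2$. Indices are taken modulo $k$. Since each $G_i$ is acyclic, $k\ge2$. By minimality, each $M_j$ has positive length, and consecutive walks belong to different digraphs $G_i$. So the first vertex $s_j$ of $M_j$ is in $S$.

By assumption, the interval of $s_{j+1}$ does not precede that of $s_j$. Hence all the $s_j$ lie in one interval $L$. If $M_j$ lies in $G_i$, then $s_j$ and $s_{j+1}$ are in the same component of $H_i[L]$. The pieces containing $s_1,\dots,s_k$ are therefore the successive edges of a closed walk in the forest $\Gamma(L)$. Such a walk traverses some edge twice in succession. Thus, for some $j$, the vertices $s_j$ and $s_{j+1}$ lie on the same piece $p$, which is a dipath of both $G_1$ and $G_2$.

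If $s_{j+1}$ precedes or equals $s_j$ on $p$, then $M_j$ and a subpath of $p$ form a closed walk in one $G_i$, a contradiction. Otherwise, replace $M_j$ by the subpath of $p$ from $s_j$ to $s_{j+1}$. This subpath can be merged with the neighboring walks, contradicting the choice of $k$. $\square$

## 5 The approximation scheme

### 5.1 The algorithm

Suppose a plan has a large subproblem $I'=(H',T',D',\preceq')$. Let $Z':=V(T')$ and $\hat T:=T'\cup S$. Then $\hat T$ is a subarborescence of $\bar T$ with the same root. A *profile* consists of:

- a set $\hat D\subseteq V(\hat T)$ with $\hat D\cap Z'=D'$ and $|\hat D|\le m$;
- a partition of the vertices of $\hat T-\hat D$ into at most $q$ dipaths of $\hat T$;
- two binary relations on the set of these dipaths.

A dipath of $\hat T$ is determined by its ends, so there are at most $(n+1)^{m+2q}2^{2q^2}$ profiles. Each profile defines two subproblems
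$$J_i:=(H_i,\ \hat T\cap H_i,\ \hat D\cap V(H_i),\ \preceq_i),\qquad i=1,2,$$
where $u\preceq_i v$ if the dipaths containing $u$ and $v$ are related by the $i$-th relation. By Lemma 2(a), $\hat T\cap H_i$ is an arborescence.

The procedure SOLVE$(I)$ returns a solution of $I$ or reports failure. If $|U|<12$, it finds an optimal solution by enumeration. Otherwise it forms a collection of candidates, starting with the empty set. For each $B\in\{1,\dots,w(U)\}$ and each plan in the list of Theorem 2, it does the following.

1. Call SOLVE on every $I_j$ that is not large. Let $F_0$ be the union of $X$ and of the returned sets.
2. If no subproblem is large, make $F_0$ a candidate.
3. Otherwise, for each profile, call SOLVE on $J_1$ and $J_2$, obtaining $F_1$ and $F_2$. Make $F_0\cup F_1\cup F_2\cup(\hat D\setminus Z')$ a candidate.

A candidate is omitted if one of the calls needed for it fails. The procedure returns a lightest candidate that is a solution of $I$, and fails if there is none.

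Each recursive call has at most $3|U|/4$ free vertices. For $J_1$ and $J_2$ this follows from Lemma 2(b), because $2|U|/3+1\le3|U|/4$ when $|U|\ge12$. Starting from the original problem at depth 0, the depth is thus at most $h$, and a call that recurses has depth less than $h$. The total time is $2^{O(hq^2)}$ times a polynomial in the input size. Since $m=O(\varepsilon^{-1}\log^3n)$ and $q=O(hm^3)$, this is the bound stated in Theorem 1.

### 5.2 The approximation ratio

We call a subproblem $I=(H,T,D,\preceq)$ *faithful at depth $d$* if the following hold.

(i) $D=F^*\cap Z$.

(ii) $T$ has at most $4d$ leaves. If $Z\ne\emptyset$, then $Z$ is contained in a strongly connected subgraph of $G$ with at most $2\lambda d$ vertices of $F^*$.

(iii) There are a partition $\mathcal L$ of $V\setminus F^*$ into at most $1+cd$ intervals, and a preorder $\sqsubseteq$ on $V(H)\setminus F^*$ that coincides with $\preceq$ on $Z\setminus D$. Every arc $(u,v)$ of $H-F^*$ satisfies $u\sqsubseteq v$. It also satisfies $v\sqsubseteq u$ if $u$ and $v$ are in the same interval of $\mathcal L$.

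By (i) and (iii), $F^*\cap U$ is a solution of a faithful subproblem. A subproblem with empty $T$ is faithful at every depth: take a single interval, and let $\sqsubseteq$ contain all pairs. A subproblem faithful at depth $d$ is also faithful at depth $d+1$.

**Theorem 5** *If a call at depth $d$ is made on a subproblem that is faithful at depth $d$, it returns a solution of weight at most $(1+(h-d)\delta)\,w(F^*\cap U)$.*

**Proof.** We use induction on $|U|$. The claim is clear if $|U|<12$ or $F^*\cap U=\emptyset$. Otherwise $d<h$. Let $B:=w(F^*\cap U)$. By Theorem 2, some plan in the list for $B$ has a trace $P$ with $|F^*\cap P|\le2\lambda$. We consider this plan.

All its subproblems $I_j$ are faithful at depth $d$. For $I_0$ it suffices to restrict $\sqsubseteq$, and the others have empty arborescences. The induction hypothesis therefore applies to the calls in step 1. If no subproblem is large, then $F_0$ is a solution by Lemma 1(b), and
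$$w(F_0)\le\delta B+(1+(h-d-1)\delta)B,$$
as required.

Assume now that $I'=(H',T',D',\preceq')$ is large, and let $\mathcal L$ and $\sqsubseteq$ be given by (iii) for $I'$. We construct a profile for which both $J_i$ are faithful at depth $d+1$, and then show that its candidate is a solution.

*Construction of the profile.* Let $\Sigma$ be the subgraph of $G$ induced by $P$ together with the vertices of the subgraph given by (ii) for $I'$. If $T'$ is empty, use $P$ alone. Because $P$ contains the free vertices of the root paths and of their return paths, $\Sigma$ is strongly connected. It contains $V(\hat T)$ and has at most $2\lambda(d+1)\le m$ vertices of $F^*$. Also, $\hat T$ has at most $4(d+1)\le4h$ leaves.

By Theorem 3, $\mathcal L$ has a refinement $\mathcal L'$ into at most $1+c(d+1)$ good intervals. Let $\le_1$ and $\le_2$ be the preorders of Section 4.2 for $\mathcal L'$. On $V(H_i)\setminus F^*$ define
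$$u\sqsubseteq_i v\quad\text{if and only if}\quad u\sqsubseteq v\ \text{ and }\ u\le_i v.\tag{3}$$
This is a preorder, and it contains every arc of $H_i-F^*$. If the ends of such an arc are in one interval of $\mathcal L'$, they are also in one interval of $\mathcal L$. So they are related by $\sqsubseteq_i$ in both directions.

Let $\hat D:=F^*\cap V(\hat T)$. Partition $\hat T$ into at most $4h$ dipaths. Deleting $\hat D$ leaves at most $m+4h$ dipaths, along each of which $\pi$ increases. Splitting them according to $\mathcal L'$ gives at most $q$ dipaths, each within one interval.

By Lemma 2(a), the part of such a dipath that lies in $H_i$ is an initial subpath. Its vertices are therefore all equivalent under $\sqsubseteq_i$. Hence the restriction of $\sqsubseteq_i$ to $V(\hat T\cap H_i)\setminus\hat D$ is induced by a relation on the dipaths. These two relations complete the profile.

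For this profile, $J_i$ satisfies (i) by the choice of $\hat D$, (ii) with the subgraph $\Sigma$, and (iii) with $\mathcal L'$ and $\sqsubseteq_i$. By induction, the calls on $J_1$ and $J_2$ return solutions $F_1$ and $F_2$.

*Feasibility.* Let $G_i:=H_i-\hat D-F_i$, and let $F':=F_1\cup F_2\cup(\hat D\setminus Z')$. Then $H'-D'-F'=G_1\cup G_2$. Each $G_i$ is acyclic, and its dipaths between vertices of $\hat T$ respect $\sqsubseteq_i$. By (3) they respect $\le_i$, so $G_1\cup G_2$ is acyclic by Theorem 4.

Next, consider a dipath of $G_1\cup G_2$ from $u$ to $v$, with $u,v\in Z'\setminus D'$. Split it at the vertices of $S$. Each resulting subpath lies in one $G_i$ and has its ends in $\hat T$. By (3), its ends are related by $\sqsubseteq$. Transitivity gives $u\sqsubseteq v$, that is, $u\preceq'v$. Thus $F'$ is a solution of $I'$. By Lemma 1(b), the candidate $F_0\cup F'$ is a solution of $I$.

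*Weight.* The free sets of $J_1$, of $J_2$ and of the subproblems that are not large, together with $V(S)\setminus Z'$, are pairwise disjoint subsets of $U$. Moreover, $\hat D\setminus Z'=F^*\cap(V(S)\setminus Z')$. By induction,
$$w(F_0\cup F')\le w(X)+(1+(h-d-1)\delta)B\le(1+(h-d)\delta)B.\qquad\square$$

The original problem is faithful at depth 0, and $h\delta=\varepsilon$. Theorem 5 and the time bound of Section 5.1 therefore prove Theorem 1.

### 5.3 Consequences

**Corollary 1** *Unless every problem in NP can be solved in time $2^{(\log n)^{O(1)}}$, there is no constant $\rho>1$ for which approximating weighted DFVS within $\rho$ is NP-hard on planar or on projective-planar digraphs.*

**Corollary 2** *For any $\varepsilon\in(0,1]$, weighted FAS on digraphs embeddable in the projective plane can be approximated within $1+\varepsilon$ in time $2^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input size. This includes all digraphs that can be drawn in the plane with one crossing.*

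**Proof.** Every loop must be removed. Merge parallel arcs, adding their weights. Subdivide each arc by a vertex carrying its weight, and give the original vertices infinite weight. The resulting digraph has $O(n)$ vertices and embeds in the same surface, so Theorem 1 applies. A single crossing can be removed by placing a crosscap at it. $\square$

## 6 Conclusions

We have shown that weighted DFVS has a quasi-polynomial-time approximation scheme in the plane and in the projective plane. The argument rests on a link between two quantities. The number of vertices that a solution deletes from a strongly connected subgraph bounds the amount of information about its topological order that must pass across a separator contained in that subgraph.

Several questions remain open. Our scheme is not polynomial, since the separators have polylogarithmic descriptions and the recursion has logarithmic depth. Theorem 3 uses (1), which fails on the torus: there a dipath can cross many disjoint closed curves and return to its start without meeting them again. Other surfaces would therefore need a further argument. Finally, Corollary 2 does not settle whether FAS can be solved exactly in polynomial time in the projective plane.
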